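\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Asymptotically Optimal Active Learning of Controllable Flows from Curve Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identifying the flow of a control system takes time, and the trajectory has to be planned before the flow is known. We study the time needed to bring the integrated posterior variance of a Gaussian process, observed without noise along the whole trajectory, below $\eps\to0$. The system is control-affine and controllable on a bounded invariant domain in $\R^n$, $n\ge2$. For Mat\'ern kernels of half-integer smoothness $\nu\ge3/2$, we determine the order of this time. We then give a policy that does not know the flow and needs only $1+o(1)$ times as long as the best trajectory planned with full knowledge of it. This holds for the variance with any fixed Tikhonov regularization. It holds for the exact variance if the admissible velocities are nondegenerate almost everywhere, as they almost surely are with $n-1$ independent inputs. In the latter setting and for $n=2$, a convex program gives the optimal time up to a factor that is below $1.27$ for $\nu=5/2$ and tends to $1$ as $\nu\to\infty$. For isotropic Gevrey kernels in the plane, the program is asymptotically exact if the control can overcome the drift, and dithered parallel lanes are optimal. We make no claim about computational efficiency.
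\end{abstract}

\section{Introduction}
An active learner must decide where to steer a system whose response it does not yet know. Two questions are basic. How long does identification take on the best possible trajectory? How much of this time is lost because the model is unavailable for planning?

Planners based on Gaussian processes (GPs) usually seek finitely many informative points~\cite{buisson,capone}. Reichel and Hirche~\cite{source} instead condition the GP on the entire trajectory and minimize the posterior variance integrated over the domain. They derive a Tikhonov regularization and a necessary optimality condition, and they limit the deviation between planned and true trajectory. Their analysis is local and does not address the optimal value. The unregularized objective is also discontinuous: an arbitrarily small perturbation of a curve can reveal derivatives of the flow. A small deviation therefore does not by itself preserve the value of a plan.

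Guarantees are known in other settings. For parametric nonlinear systems, there are finite-sample bounds~\cite{mania} and instance-optimal rates~\cite{wagenmaker}. For GP models with noisy point measurements and resets, there are upper bounds in terms of the information gain~\cite{sukhija,treven}. For a robot whose motion does not depend on the measured field, there are approximation algorithms for tours through measurement points~\cite{suryan,dutta,jakkala}. Shortest sampling curves for bandlimited fields are studied in~\cite{grochenig}. Mathematically closest to us are the asymptotics of long connected sets that minimize the average distance~\cite{mosconi} or the compliance of a membrane~\cite{buttazzo}. We know of no earlier result that matches the leading constant of the optimal learning time for a nonparametric flow.

This paper makes two contributions for controllable control-affine systems. First, for half-integer Mat\'ern kernels with $\nu\ge3/2$, ignorance of the flow is asymptotically free: a single policy, without resets, matches the best clairvoyant trajectory up to a factor $1+o(1)$ (Theorem~\ref{thm:main}). For the unregularized objective, this requires nondegenerate velocities. A small dither then restores continuity, by an argument in the spirit of \v{S}ver\'ak's stability theorem for Dirichlet problems~\cite{sverak}.

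Second, for nondegenerate planar systems, we reduce the unregularized problem to a convex program over occupation measures, cf.~\cite{lasserre}. The reduction is tight up to an explicit factor for Mat\'ern kernels (Theorem~\ref{thm:matern}). It is exact for a class of smooth kernels if the control can overcome the drift (Theorem~\ref{thm:smooth}). The reason is that the variance between two dithered lanes is hardly larger than the variance in a disc inscribed between them.

\section{Problem Statement}
We consider
\begin{equation}\label{eq:sys}
\dot x=f_0(x)+f_1(x)u+r(x),\qquad x(0)=x_0,
\end{equation}
in $\R^n$, $n\ge2$, with controls in a compact convex set $\U\subset\R^m$ with nonempty interior. The maps $f_0,f_1\in C^1$ are known, and $f_1$ vanishes nowhere. The set of admissible velocities is $F(x)=f_0(x)+f_1(x)\U+r(x)$. As in~\cite{source}, $x(t)$ and $r(x(t))$ are observed exactly at all times. The flow $r$ is to be identified on a compact set $\X$ with nonempty interior and boundary of measure zero.

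The components of $r$ are modeled as independent centered GPs with a common isotropic spectral density $S$. The reproducing kernel Hilbert space $\mathcal H$ has the norm $\|g\|^2=(2\pi)^{-n}\int|\hat g(\xi)|^2/S(|\xi|)\,d\xi$. We treat two classes.
\begin{itemize}
\item[(M)] Mat\'ern kernels: $S(\xi)=(\lambda_0^2+\xi^2)^{-\nu-n/2}$ with $\lambda_0>0$ and $\nu\in\{3/2,5/2,\dots\}$. We write $p=2\nu$.
\item[(G)] $S>0$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, the function $\sigma(\xi)=-\xi S'(\xi)/S(\xi)$ is nonnegative and nondecreasing, and $\sigma(\xi)/\log\xi\to\infty$. Examples are the RBF kernel and the Gevrey kernels $S(\xi)=\exp(-\xi^\theta)$, $0<\theta<1$, of~\cite{karvonen}.
\end{itemize}
In both classes, samples are locally $C^{1,\gamma}$ for all $\gamma<1/2$. We fix any $r$ with this regularity. Probabilities refer only to the randomization of the policy. The following assumption holds throughout.

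\begin{assumption}[Controllability]\label{as:1}
There is a bounded open set $\Omega\supset\X\cup\{x_0\}$ that no trajectory leaves. Every point of $\overline\Omega$ can be steered to every point of $\Omega$ by a piecewise constant control. For some piecewise constant control, the end point reached from $x_0$ has a differential of rank $n$ with respect to the durations of the pieces.
\end{assumption}

We call $x$ \emph{regular} if $F(x)$ spans $\R^n$ and $0\notin\partial F(x)$. Regular points form an open set, and one regular point in $\Omega$ implies the rank condition above. The next assumption is used only where stated.

\begin{assumption}[Nondegeneracy]\label{as:2}
Almost every point of $\X$ is regular.
\end{assumption}

If $f_1$ has rank at least $n-1$ on $\X$, which is automatic for $n=2$, almost every sample satisfies Assumption~\ref{as:2}. Indeed, for fixed $x$ the excluded values of $r(x)$ form a null set, and Fubini's theorem applies.

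Let $\Sigma$ be the trace of a trajectory and $\omega(E)$ the time it spends in $E$. For $\alpha\ge0$, define
\begin{equation}\label{eq:v}
v(x)=\sup\Big\{g(x)^2:\ \|g\|^2+\tfrac1\alpha\textstyle\int g^2d\omega\le1\Big\}
\end{equation}
and $J=\int_\X v\,dx$. For $\alpha=0$, the constraint means $\|g\|\le1$ and $g|_\Sigma=0$, and $v$ is the posterior variance given the trace. For $\alpha>0$, \eqref{eq:v} is the dual form of the regularized variance in~\cite{source}. The objective there is $nJ$. Prolonging a trajectory never increases $v$.

The \emph{optimal learning time} $T^*(\eps)$ is the infimum of the durations of all trajectories of~\eqref{eq:sys} with $J\le\eps$. Here the control may be chosen with knowledge of $r$. A policy $\pi$ knows neither $r$ nor $\Omega$. The first time $T^\pi(\eps)$ at which it achieves $J\le\eps$ always satisfies $T^\pi(\eps)\ge T^*(\eps)$.

Below, $B(x,t)$ is a ball and $|E|$ is Lebesgue measure. Constants $c,C>0$ may depend on the system, including $r$, and on the kernel.

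\section{Transformation of the Problem}
In this section, we relate the objective to the geometry of the trace and then determine which geometries the dynamics can produce.\footnote{The proofs for this section are given in the appendix.}

\subsection{Objective}
We call $g\in\mathcal H$ \emph{flat} at a point if all its derivatives of order less than $\nu$ vanish there, including order zero. In case (G), all derivatives must vanish. Fix finitely many points of $\U$ that affinely span $\R^m$. Fix a measurable \emph{dither} $w(t)$ with these values that takes each of them on a set of positive measure in every interval. The next statement is an elementary relative of the universal inputs of~\cite{sussmann}.

\begin{proposition}\label{p:dither}
Let $u=(1-\kappa)\bar u+\kappa w$ with $\bar u$ piecewise constant and $0<\kappa\le1$. If $g\in\mathcal H$ vanishes on the resulting trajectory, then $g$ is flat at every $x(t)$ at which $F(x(t))$ spans $\R^n$.
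\end{proposition}

We also need two bounds of a standard type, cf.~\cite{wendland}.

\begin{proposition}\label{p:crude}
Assume (M). There is $C_0$ such that for $d\le1$:

(a) $v(x)\ge c\,[d^{-p}+\omega(B(x,d))/\alpha]^{-1}$, where $0/0=0$.

(b) If $\omega(B(y,d))\ge b>0$ for all $y\in B(x,C_0d)$, then $v(x)\le C(d^p+\alpha/b)$.
\end{proposition}

In the plane, the constants can be brought close together. Put
\begin{align*}
c_-&=\big[4^{\nu+1}\pi\nu\,\Gamma(\nu+1)^2\big]^{-1},&
c_+&=\frac{\sqrt\pi\,\Gamma(\nu+1)}{\Gamma(\nu+\frac12)}\,c_-,
\end{align*}
\[
b_p=\int_0^1(1-y^2)^pdy,\quad m_p=(p+2)\int_0^1y^{p+1}(2-y)^pdy.
\]

\begin{proposition}\label{p:matern}
Assume (M), $n=2$ and $\alpha=0$.

(a) Let $\|g\|\le1$, and let $g$ be flat at both ends of a segment of length $2a$. On the segment, at distance $y$ from its midpoint, $g^2\le c_+((a^2-y^2)/a)^p$.

(b) Let $\X_\delta=\{x:B(x,4\delta)\subset\X\}$. As $\delta\to0$, uniformly in $\Sigma$,
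\[
J\ge(1-o(1))\,c_-m_p\int_{\X_\delta}\min(\dist(x,\Sigma),\delta)^p\,dx.
\]
\end{proposition}

For smooth kernels, we compare segments with discs directly. Let $V(a)$ be the maximum of $\|g\|_\infty^2$ over all $g$ with $\|g\|\le1$ that vanish outside $B(0,a)$. This is the largest variance that remains in a disc when its whole exterior has been observed. Let $\mathcal K=\int_1^\infty\xi^{-2}\log S(\xi)\,d\xi$.

\begin{proposition}\label{p:smooth}
Assume (G) and $n=2$.

(a) If $\mathcal K=-\infty$, every $g\in\mathcal H$ that is flat at one point is zero.

(b) If $\mathcal K>-\infty$, then $V(a)>0$ for all $a>0$. For each $\lambda>1$, there is $C_\lambda$ with the following property. If $\|g\|\le1$ and $g$ is flat at both ends of a segment of length at most $2a\le2$, then $g^2\le C_\lambda a^4V(\lambda a)$ on the segment. In particular, $V(a)\le C_\lambda a^4V(\lambda a)$.
\end{proposition}

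In case (b), $a(\eps)=\sup\{a:V(a)\le\eps\}$ is positive and tends to $0$ with $\eps$. We define the \emph{resolution} $h$ by $h=2a(\eps)$ in this case and by $h=\eps^{1/p}$ in case (M). In case (M), $\alpha$ may depend on $\eps$, and we put
\[
\tau=h^{1-n}+\alpha h^{-p-n}.
\]

Next, we describe inexact executions of a trajectory $x^*$. Fix a compact neighborhood $\X^+\subset\Omega$ of $\X\cup\{x_0\}$. A \emph{shadow} of $x^*$ is a finite family of continuous curves $y_i$ on time intervals $I_i$ with $|y_i-x^*|\le2h^{1.1}$, such that each interval of length at most $1$ that $x^*$ spends in $\X^+$ lies in some $I_i$. Its variance $v^\flat$ is~\eqref{eq:v} for the total occupation measure of the $y_i$. If $\alpha=0$, we additionally require $g$ to be flat at each point $y$ of the shadow for which $F(y)$ contains $n$ vectors with determinant at least $2\sqrt h$. For small $h$, this covers any fixed compact set of regular points. We call $x^*$ \emph{robust} if $\int_\X v^\flat\le\eps$ for all its shadows.

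\begin{theorem}[Stability]\label{thm:stable}
Assume (M), and let either $\alpha=0$ or $\alpha\ge ch^{p+1}$. Fix $M,M'$ and a compact $E\subset\X$, consisting of regular points if $\alpha=0$. For each $\eps$, let a trajectory be given with
\begin{equation}\label{eq:spread}
\omega(B(y,Mh))\ge\tau h^n/M\quad\text{for all }y\in\X^+.
\end{equation}
Then its shadows satisfy $v^\flat\le C_M\eps$ on $\X$ for small $\eps$. Moreover, $v^\flat(x)\le v(x)+o(\eps)$, uniformly over all shadows and all $x\in E$ such that
\begin{equation}\label{eq:max}
\omega(B(x,t))\le M'\tau t^n\quad\text{for all }t>0.
\end{equation}
\end{theorem}

\subsection{Dynamics}
A \emph{random round} is a piecewise constant control with a geometrically distributed number of pieces, values uniform on $\U$ and exponential durations, all independent.

\begin{proposition}\label{p:steer}
For every compact $D\subset\Omega$, there are constants $T_D,c,C$ such that the following holds from every initial point in $\overline\Omega$.

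(a) Every $y\in D$ can be reached within time $T_D$.

(b) For $y\in D$ and $d\le1$, a random round meets $B(y,d)$ with probability at least $cd^{n-1}$.

(c) If $E\subset D$ has diameter at most $t$ and $d\le t$, some trajectory of duration $C(t/d)^{n-1}$ passes within $d$ of every point of $E$.
\end{proposition}

Let now $n=2$. A finite measure $\mu\ge0$ on $\{(x,z):x\in\overline\Omega,\ z\in F(x)\}$ is \emph{closed} if $\int\nabla\varphi(x)\cdot z\,d\mu=0$ for all $\varphi\in C^1$. Its \emph{flux} $\rho_\mu$ is the density of the absolutely continuous part of the $x$-marginal of $|z|\mu$. For $1\le q\le\infty$, we define the convex program
\begin{equation}\label{eq:program}
\Lambda_q=\inf\big\{\|1/\rho_\mu\|_{L^q(\X)}:\ \mu\text{ closed, of mass }1\big\}.
\end{equation}
The following bound adapts the tube estimate of~\cite{mosconi}.

\begin{proposition}\label{p:tube}
Let $\Sigma_k$ be traces of durations $T_k\to\infty$. Along a subsequence, there is a closed probability measure $\mu$ such that for all $t>0$ and all Borel sets $E\subset\X$,
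\[
\liminf_k|\{x\in E:T_k\dist(x,\Sigma_k)>t\}|\ge\int_E(1-2t\rho_\mu)_+.
\]
\end{proposition}

Applied to Proposition~\ref{p:steer}(c), this shows $\Lambda_q<\infty$. Since speeds are bounded, $\Lambda_q>0$.

The converse direction is harder. A closed measure may superpose many directions at one point, whereas Propositions~\ref{p:matern} and~\ref{p:smooth} call for parallel lanes. It turns out that the directions can be separated at no cost.

\begin{theorem}[Lanes]\label{thm:lanes}
Let $n=2$ and let Assumption~\ref{as:2} hold. Let $\mu$ be a closed probability measure and $\delta>0$. There are finitely many disjoint closed rectangles $P_i\subset\X$ of regular points, numbers $\rho_i>0$ and a compact set $G\subset\bigcup_i\inte P_i$ with
\[
|\X\setminus G|<\delta,\qquad \rho_i\ge(1-\delta)\rho_\mu\ \text{ on }G\cap P_i,
\]
such that the following holds for all large $T$. Some trajectory of duration at most $(1+\delta)T$ fills each $P_i$ with straight lanes that are parallel to one side and have spacing $1/(T\rho_i)$. Each lane is traversed in one passage of duration at most $1$.
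\end{theorem}

\section{Planner \& Optimal Learning Time}
In this section, we define the policy and prove the main results. Let $\ell=\log(1/h)$ and $K=\log\ell$. The policy $\pi$ has three steps.

\emph{1) Explore.} Apply $\lceil h^{1-n}/\ell\rceil$ random rounds, and let $\Sigma_0$ be their trace. Choose a polynomial model $\hat r$ with $|\hat r-r|\le h^2$ on $\Sigma_0$ and $C^{1,2/5}$ norm at most $\ell$ on the convex hull of $\Sigma_0$. Let $W$ be the set of all $x$ that lie in the convex hull of $\Sigma_0\cap B(x,h\ell^4)$. Trajectories and velocities computed with $\hat r$ are called \emph{nominal}.

\emph{2) Plan.} A \emph{plan} is a finite list of piecewise constant controls $u_i$ with durations in $(0,K]$ whose nominal trajectories $\hat x_i$ from $x_0$ stay in $W$. It is \emph{certified} if $J\le\eps$ for every family of continuous curves $y_i$ with $|y_i-\hat x_i|\le h^{1.1}$. If $\alpha=0$, this $J$ is computed with $g$ flat at $y_i(t)$ whenever $n$ nominal velocities at $\hat x_i(t)$ have determinant at least $\sqrt h$. Choose a certified plan with the fewest entries.

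\emph{3) Apply.} For each $i$, run random rounds until the state is in $\X$. Then apply a piecewise constant control whose nominal trajectory stays in $W$ and ends within $h^{1.2}$ of $x_0$, with duration within $1$ of the least possible. Then apply $(1-h^2)u_i+h^2w$.

All choices are made from countable dense families, so $\pi$ is measurable. If a choice is impossible, the policy stops. Planning under a deviation bound is the idea of~\cite{source}. Here the bound is tied to the resolution.

\begin{proposition}\label{p:transfer}
Suppose that for all small $\eps$ there is a robust trajectory of duration at most $T_\eps$, where $T_\eps\ge ch^{1-n}$. Then $\mathbb P(T^\pi(\eps)\le(1+\eta)T_\eps)\to1$ for every $\eta>0$.
\end{proposition}
\begin{proof}
Step 1: the model. On $W$, Taylor's formula gives $|r-\hat r|\le h^2+C\ell(h\ell^4)^{1.4}\le h^{1.3}$. By Proposition~\ref{p:steer}(b), $\Sigma_0$ misses a ball of radius $h\ell^3$ centered in a fixed compact subset of $\Omega$ with probability at most $e^{-c\ell^2}$. By a union bound over $O(h^{-n})$ balls, $W$ contains any fixed compact subset of $\Omega$ with probability tending to $1$.

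Step 2: a short certified plan exists. In the robust trajectory, replace each excursion from $\X^+$ that is longer than $T_{\X^+}$ using Proposition~\ref{p:steer}(a), and delete an unfinished last excursion. The result stays in the set $D$ reachable from $\X^+$ within time $T_{\X^+}$. As the velocity sets are convex, $D$ is a compact subset of $\Omega$.

Cut the result into windows of duration at most $K-T_D-1$ that overlap by $1$. Precede each window by a transfer from $x_0$. This gives at most $1+T_\eps/(K-C)$ trajectories in a fixed compact subset of $\Omega$. Approximate their controls by piecewise constant ones. Let $L$ be a Lipschitz constant of~\eqref{eq:sys} on the convex hull of $\overline\Omega$, so that $e^{LK}=\ell^L$. By Gr\"onwall's inequality, the nominal trajectories stay within $h^{1.1}$ of these trajectories, and hence in $W$. Every family tested in the planning step thus contains a shadow, with at least the flatness constraints of $v^\flat$. So the plan is certified.

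Step 3: execution. Each return takes bounded expected time by Proposition~\ref{p:steer} and ends within $2h^{1.2}$ of $x_0$. The true trajectory then deviates from $\hat x_i$ by at most $C\ell^Lh^{1.2}\le h^{1.1}$. Where the determinant test holds, the true velocities span $\R^n$, so Proposition~\ref{p:dither} supplies the flatness used in the certificate. Hence $J\le\eps$ at the end. The exploration and the returns take expected times $O(h^{1-n}/\ell)$ and $O(T_\eps/K)$. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}[No price for the unknown model]\label{thm:main}
Assume (M) and Assumption~\ref{as:1}. For any $\alpha=\alpha(\eps)\ge0$ and small $\eps$,
\[
T^*(\eps)\asymp\eps^{-(n-1)/(2\nu)}+\alpha\,\eps^{-1-n/(2\nu)}.
\]
Suppose further that either $\alpha\ge c\,\eps^{1+1/(2\nu)}$, or $\alpha=0$ and Assumption~\ref{as:2} holds. Then
\[
T^\pi(\eps)/T^*(\eps)\to1\quad\text{in probability as }\eps\to0.
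\]
\end{theorem}
\begin{proof}
The asserted order is $\tau$. Let $d=Ah$ with $A$ large. For a trajectory of duration $T$, the $d$-neighborhood of $\Sigma$ has volume at most $C(Td^{n-1}+d^n)$, and $\int\omega(B(x,d))dx\le CTd^n$. If $T\le c_A\tau$, one of these bounds gives $\omega(B(x,d))/\alpha\le d^{-p}$ on half of $\X$. Then $J\ge cA^p\eps>\eps$ by Proposition~\ref{p:crude}(a). So $T^*\ge c\tau$.

Call $k$ repetitions of Proposition~\ref{p:steer}(c) a $(d,k)$-sweep of $E$. As speeds are bounded, it gives $\omega(B(y,2d))\ge ckd$ for $y\in E$. Let $k_0=\lceil\tau h^{n-1}\rceil$ and let $A$ be an integer. An $(h/A,A^2k_0)$-sweep of a set of diameter $t$ takes time at most $C_At^{n-1}\tau$. By Proposition~\ref{p:crude}(b), it gives $v\le C\eps/A$ at all points at distance at least $Ch$ from the complement of the set. Sweeping $\X^+$ proves $T^*\le C\tau$.

For the second claim, fix $\eta>0$ and a trajectory with $J\le\eps$ and duration at most $T^*+1$. We make it robust by appending two sweeps.

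First, we create a margin. Cover $\X$ by at most $C_1t^{-n}$ cubes of side $t$. If $J>\eps/2$, one of them contributes at least $\eps t^n/(2C_1)$. Sweep the doubled cube so that $v\le\eps/(4C_1)$ on this cube. The required $A$ does not depend on $t$, so the cost is at most $\eta\tau$ for small $t$. Now $J\le(1-\kappa)\eps$, with $\kappa>0$ independent of $\eps$.

Second, append an $(A'h,k_0)$-sweep of $\X^+$. For large $A'$, it costs at most $\eta\tau$, and it ensures~\eqref{eq:spread} for some $M$.

By the Hardy--Littlewood maximal inequality, \eqref{eq:max} fails on a set of volume at most $C/M'$. Choose $M'$ and $E$ in Theorem~\ref{thm:stable} so that this set and $\X\setminus E$ have total volume at most $\kappa/(2C_M)$. Every shadow then satisfies $\int_\X v^\flat\le(1-\kappa/2+o(1))\eps$. Proposition~\ref{p:transfer} applies with $T_\eps=T^*+1+2\eta\tau$, and $\eta$ was arbitrary.
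\end{proof}

For comparison, Proposition~\ref{p:crude}(a) and the same volume argument show that exact measurements taken at a fixed rate need time at least $c\,\eps^{-n/(2\nu)}$. Observing the curve saves one dimension.

\begin{theorem}[Planar Mat\'ern flows]\label{thm:matern}
Assume (M), $n=2$, $\alpha=0$ and Assumptions~\ref{as:1} and~\ref{as:2}. Then all limit points of $\eps^{1/p}\,T^*(\eps)$ as $\eps\to0$ lie in $[C_\nu\Lambda_p,\ \gamma_\nu C_\nu\Lambda_p]$, where
\[
C_\nu=\frac12\Big(\frac{c_-m_p}{p+1}\Big)^{1/p},\qquad
\gamma_\nu=\Big(\frac{(p+1)\,c_+b_p}{c_-m_p}\Big)^{1/p}.
\]
We have $\gamma_{3/2}<1.38$, $\gamma_{5/2}<1.27$ and $\gamma_\nu=1+O(\nu^{-1}\log\nu)$.
\end{theorem}
\begin{proof}
Take trajectories with $J\le\eps\to0$. Their durations $T$ tend to infinity. Apply Proposition~\ref{p:matern}(b) with $\delta=A/T$, then Proposition~\ref{p:tube} and Fatou's lemma, and let $A\to\infty$. Along a subsequence,
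\begin{align*}
\liminf T^pJ&\ge c_-m_p\int_\X\int_0^\infty pt^{p-1}(1-2t\rho_\mu)_+\,dt\,dx\\
&=\frac{c_-m_p}{p+1}\int_\X(2\rho_\mu)^{-p}\ge(C_\nu\Lambda_p)^p.
\end{align*}

Conversely, fix $\eta>0$ and a nearly optimal $\mu$ in~\eqref{eq:program}. Put $T=(1+\eta)\gamma_\nu C_\nu\|1/\rho_\mu\|_p/h$. To the trajectory of Theorem~\ref{thm:lanes}, append a sweep of $\X^+$ of duration at most $\eta T$. It ensures $v^\flat\le C_\eta\eps$ on $\X$, with $C_\eta$ independent of $\delta$.

For $x\in G\cap P_i$, consider the line through $x$ normal to the lanes. A shadow crosses it within $2h^{1.1}$ of each lane, so $x$ lies between flat points that belong to adjacent lanes. Up to $o(\eps)$, Proposition~\ref{p:matern}(a) bounds $v^\flat$ by a function of period $1/(T\rho_i)$ and mean $c_+b_p(2T\rho_i)^{-p}$. By the Riemann--Lebesgue lemma,
\[
\eps^{-1}\textstyle\int_\X v^\flat\le\big((1+\eta)(1-\delta)\big)^{-p}+C_\eta\delta+o(1).
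\]
For small $\delta$, the trajectory is robust. Proposition~\ref{p:transfer} and $T^*\le T^\pi$ give the upper bound.

The numerical values follow from $b_3=16/35$, $b_5=256/693$ and $m_p=(p+2)(b_p-\frac1{2p+2})$. The asymptotics follow from $b_p\le1\le m_p$ and $c_+/c_-=O(\sqrt\nu)$.
\end{proof}

\begin{theorem}[Planar smooth flows]\label{thm:smooth}
Assume (G), $n=2$, $\alpha=0$ and Assumptions~\ref{as:1} and~\ref{as:2}. If $\mathcal K=-\infty$, every dithered trajectory through a regular point has $J=0$. If $\mathcal K>-\infty$, the following holds as $\eps\to0$.

(a) $\liminf2a(\eps)T^*(\eps)\ge\Lambda_\infty$.

(b) If $0\in\inte F(x)$ for all $x\in\X$, then
\[
T^*(\eps)=(1+o(1))\,\frac{\Lambda_\infty}{2a(\eps)},
\]
and $T^\pi(\eps)/T^*(\eps)\to1$ in probability.

(c) Let $T^*_\eta(\eps)$ be the optimal time to achieve $v\le\eps$ on all of $\X$ but an area $\eta$. Without the condition in (b), the lower and upper limits of $2a(\eps)T^*_\eta(\eps)$ both tend to $\Lambda_\infty$ as $\eta\to0$.
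\end{theorem}
\begin{proof}
The first claim follows from Propositions~\ref{p:dither} and~\ref{p:smooth}(a). Let $\mathcal K>-\infty$, $a=a(\eps)$ and $\lambda>1$. Proposition~\ref{p:smooth}(b) gives $V(\lambda a)/\eps\to\infty$. Translating an extremal function shows that $\dist(x,\Sigma)>\lambda a$ implies $v(x+z)\ge V(\lambda a)$, for a vector $z$ with $|z|\le\lambda a$ that does not depend on $x$.

So if $J\le\eps$, or if the area of $\{v>\eps\}\cap\X$ tends to $0$, then the area of $\{x\in\X:\dist(x,\Sigma)>\lambda a\}$ tends to $0$. In particular, $T\to\infty$. If $aT\to t_0$ along a subsequence, Proposition~\ref{p:tube} gives $1/\rho_\mu\le2t$ a.e.\ on $\X$ for all $t>\lambda t_0$. Letting $\lambda\to1$ proves (a) and, by a diagonal sequence, the lower bound in (c).

Conversely, take $\mu$ with $1/\rho_\mu\le\Lambda_\infty+\delta$ on $\X$. Apply Theorem~\ref{thm:lanes} with $T=\lambda^3(\Lambda_\infty+\delta)/(2a(1-\delta))$. In each rectangle that meets $G$, the spacing is at most $2a/\lambda^3$. Let $G'\supset G$ be the union of slightly smaller open copies of these rectangles. For any shadow, each point of $G'$ lies on a segment of length at most $2a/\lambda^2$ with flat ends. Hence $v^\flat\le Ca^4V(a/\lambda)=o(\eps)$ on $G'$. A fine piecewise constant approximation of the control with a small dither is such a shadow. Letting $\delta\to0$ and $\lambda\to1$ proves (c).

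In (b), all directions are available near $\X$ at speed at least $c$. Cover the compact set $\X\setminus G'$ by finitely many small open squares of total area at most $2\delta$. Traverse each back and forth with spacing $2a/\lambda^3$. This adds time $C\delta/a+O(1)$ and makes the trajectory robust. Proposition~\ref{p:transfer} and (a) prove (b).
\end{proof}

\section{Examples}
\subsection{Spring-mass-damper system}
The example of~\cite{source} is $\dot x_1=x_2$, $\dot x_2=-2x_1-0.01x_2+u$ with $|u|\le5$, $x_0=(1,0)$ and $\X=[-10,10]^2$. This linear system is stable and controllable. Hence every state can be steered to the origin, and the set $\Omega$ reachable from the origin is bounded, open and convex. Resonant forcing produces orbits that encircle $\X$, so $\X\subset\Omega$. All points with $x_2\ne0$ are regular. Thus both assumptions hold.

With a Mat\'ern-$5/2$ kernel and $\alpha=0$, the optimal time is of order $\eps^{-1/5}$. The program~\eqref{eq:program} determines its leading constant within $27\%$, and $\pi$ is asymptotically optimal. With the RBF kernel used in~\cite{source}, $\mathcal K=-\infty$, so the unregularized problem has value $0$ for every horizon. This is an instance of the known overconfidence of analytic kernels~\cite{karvonen}.

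\subsection{Vehicle in a vortex}
Let $\X$ be a disc around the origin on which $\dot x=u+\beta x^\perp$ with $|u|\le1$, and let Assumption~\ref{as:1} hold. The maximal speed $s(x)=1+|\beta x|$ is attained on concentric circles, so $\Lambda_\infty=\int_\X s^{-1}$ and, by H\"older's inequality, $\Lambda_p=(\int_\X s^{-p/(p+1)})^{(p+1)/p}$. If $|\beta x|<1$ on $\X$, the optimal learning time for a Gevrey kernel and $\alpha=0$ is
\[
\frac{1+o(1)}{2a(\eps)}\int_\X\frac{dx}{1+|\beta x|}.
\]

\section{Conclusion}
Under the assumptions of Theorem~\ref{thm:main}, a vanishing share of the time suffices to obtain a model that is accurate below the spacing of the optimal trajectory. Planning without the true flow then costs nothing to leading order. For nondegenerate planar systems, a convex program describes the global optimum in the sense of Theorems~\ref{thm:matern} and~\ref{thm:smooth}.

Three questions remain open. For $\alpha=0$ without Assumption~\ref{as:2}, we obtain only the order of $T^*$. For fixed $\nu$, we do not know whether parallel lanes are exactly optimal. Finally, our planning step is an exhaustive search, and an efficient implementation is still needed.

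\appendix
In case (M), we put $s=\nu+n/2$ and $[g]_s^2=(2\pi)^{-n}\int|\xi|^{2s}|\hat g|^2\le\|g\|^2$. The space $\mathcal H=H^s$ embeds in $C^{\nu-1/2,\,1/2}$.

\begin{proof}(Prop.~\ref{p:dither})
Take an open time interval on which $\bar u$ is constant and $F(x(t))$ spans $\R^n$. Let $\varphi\in C^1$ vanish along the trajectory there. Then $\nabla\varphi(x(t))\cdot\dot x(t)=0$ a.e. Each value of $w$ occurs at a dense set of these times. By continuity, $\nabla\varphi(x(t))$ is orthogonal to the velocities for all values of $w$, at every $t$. The affine hull of these velocities contains $F(x(t))$, so $\nabla\varphi(x(t))=0$. Apply this successively to $g$ and its derivatives. End points of the intervals follow by continuity.
\end{proof}

\begin{proof}(Prop.~\ref{p:crude})
For (a), use a bump of height $1$ supported in $B(x,d)$. Its squared norm is at most $Cd^{-p}$.

For (b), let $g$ be admissible in~\eqref{eq:v}. Fix a set in the unit ball that is unisolvent for polynomials of degree less than $\nu$, and scale it to $B(x,C_0d)$. Within $d$ of each node, there is a point with $g^2\le\alpha/b$. For large $C_0$, these points are uniformly unisolvent. The Taylor polynomial of $g$ at $x$ differs from $g$ by $O(d^\nu)$ at these points. Hence $|g(x)|\le C(d^\nu+\sqrt{\alpha/b})$.
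\end{proof}

\begin{proof}(Prop.~\ref{p:matern})
We use Boggio's formula for the Dirichlet Green function of $(-\Delta)^s$ on a ball in $\R^k$~\cite{dipierro,abatangelo}. On the diagonal, for $s>k/2$, it states that the maximum of $g(x)^2/[g]_s^2$ over all $g\in H^s(\R^k)$ vanishing outside $B(0,R)$ is
\begin{equation}\label{eq:boggio}
\frac{\Gamma(k/2)}{4^s\pi^{k/2}\Gamma(s)^2(s-k/2)}\Big(\frac{R^2-|x|^2}{R}\Big)^{2s-k}.
\end{equation}

(a) Let $\varphi$ be the restriction of $g$ to the line through the segment. The Cauchy--Schwarz inequality in the transversal frequency gives
\[
\int_\R|\varphi^{(\nu+1/2)}|^2\le\frac1{2\pi}\int_\R\frac{d\eta}{(1+\eta^2)^{\nu+1}}=\frac{\Gamma(\nu+\frac12)}{2\sqrt\pi\,\Gamma(\nu+1)}.
\]
By flatness, setting $\varphi=0$ outside the segment keeps it in $H^{\nu+1/2}(\R)$ and does not increase the integral. Now apply~\eqref{eq:boggio} with $k=1$ and order $\nu+1/2$.

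(b) For $g$ supported in a disc of radius at most $2\delta$, Poincar\'e's inequality gives $\|g\|=(1+o(1))[g]_s$. We suppress this factor. For $k=2$, the constant in~\eqref{eq:boggio} is $c_-$. We may assume that $\Sigma$ is finite, because the variances of increasing finite subsets with dense union decrease to $v$.

Let $R_0=m_p^{1/p}\delta\in[\delta,2\delta]$. Take $z\in\Sigma$ with $B(z,R_0)\subset\X$ and a unit vector $e$. Let $R$ be the largest number in $(0,R_0]$ for which $z+Re$ lies in the Voronoi cell of $z$. The open disc $B(z+Re,R)$ misses $\Sigma$. So $v(z+te)\ge c_-t^p(2-t/R)^p$ for $t\le R$, and
\[
\int_0^Rv(z+te)\,t\,dt\ge c_-m_p\int_0^Rt^p\,t\,dt.
\]
These rays cover all $x\in\X_\delta$ with $\dist(x,\Sigma)\le R_0$. At the remaining points, $v\ge c_-R_0^p=c_-m_p\delta^p$. Integrate over $e$ and sum over $z$.
\end{proof}

\begin{proof}(Prop.~\ref{p:smooth})
If $\|g\|\le1$, all directional derivatives of order $j$ are bounded by $M_j$, where $M_j^2=(2\pi)^{-1}\int_0^\infty t^{2j+1}S(t)\,dt$. Since $\sigma$ is nondecreasing, $S(t)\le S(\xi)(t/\xi)^{-\sigma(\xi)}$ for all $t>0$. For large $\xi$, choose $j$ with $\sigma(\xi)-5<2j\le\sigma(\xi)-3$. Splitting the integral at $t=1$ and using $S(0)\le CS(1)$ gives
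\begin{equation}\label{eq:moments}
M_j^2\,\xi^{-2j}\le C\xi^5S(\xi).
\end{equation}
If $\mathcal K=-\infty$, then $\int_1^\infty\xi^{-2}\log\sup_j(\xi^j/M_j)\,d\xi=\infty$. This is Ostrowski's criterion for quasi-analyticity~\cite[Ch.~IV]{koosis}, which proves (a) on each line through the flat point.

For (b), let $\chi$ be even, smooth and supported in $[-a,a]$. Then $\hat\chi(|\xi|)=\int\chi(t)\cos(t|\xi|)\,dt$ is the Fourier transform of a function on $\R^2$ that vanishes outside $B(0,a)$, by finite propagation speed for the wave equation.

By the Paley--Wiener--Levinson theorem~\cite[Ch.~IV]{koosis}, for nondecreasing $\Phi$ with $\int_1^\infty\xi^{-2}\Phi<\infty$ there is such a $\chi\ne0$ with $|\hat\chi|\le Ce^{-\Phi}$. Taking $\Phi=-\log S$ shows $V(a)>0$.

Now let $\varphi$ be the restriction of $g$ to the segment, centered at $0$ and extended by zero. By flatness, $\varphi$ is smooth. So $|\hat\varphi(\xi)|\le2aM_j|\xi|^{-j}$ for all $j$, and~\eqref{eq:moments} gives $|\hat\varphi|^2\le C(1+|\xi|)^5S$. Either the even part of $\varphi$ or the derivative of its odd part is an even function $\varphi_1$ with $\|\varphi_1\|_\infty\ge\|\varphi\|_\infty/2$. Put $\chi=\varphi_1-\varphi_1''$. Then $|\hat\chi|^2\le C(1+|\xi|)^{11}S$, and Fourier inversion gives $\|\hat\chi\|_\infty\ge\|\varphi\|_\infty$.

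Let $\hat g_1(\xi)=\hat\chi(|\xi|)$. Since $g_1$ vanishes outside $B(0,a)$, we have $\|g_1\|_\infty\ge\|\varphi\|_\infty/(\pi a^2)$. Moreover,
\[
\|g_1(\cdot/\lambda)\|^2\le C\lambda^2\int_{\R^2}(1+|\xi|)^{11}\frac{S(|\xi|)}{S(|\xi|/\lambda)}\,d\xi .
\]
The quotient is at most $\lambda^{-\sigma(|\xi|/\lambda)}$, which decays faster than every power. So the integral is finite and independent of $a$. Hence $V(\lambda a)\ge\|\varphi\|_\infty^2/(C_\lambda a^4)$. The last claim follows by applying this to the diameters of a disc.
\end{proof}

\begin{proof}(Thm.~\ref{thm:stable})
Near $\X$, a shadow inherits~\eqref{eq:spread} with radius $2Mh$. Since $\alpha/(\tau h^n)\le h^p$, Proposition~\ref{p:crude}(b) gives $v^\flat\le C_Mh^p$ on a fixed neighborhood of $\X$.

Step 1: blow-up. Take any sequence $\eps_k\to0$ with shadows and with points $x_k\in E$ satisfying~\eqref{eq:max}. Let $\tilde g_k$ attain $v^\flat(x_k)$, and put $g_k(y)=h^{-\nu}\tilde g_k(x_k+hy)$. Then $[g_k]_s\le1$, the derivatives of order $\nu-1/2$ have bounded $1/2$-H\"older seminorms, and $g_k^2\le C_M$ on balls that exhaust $\R^n$. Along a subsequence, $g_k\to g$ in $C^{\nu-1/2}_{\rm loc}$, where $g$ is bounded and $[g]_s\le\liminf[g_k]_s$. Here $[g]_s$ is read as $\|\nabla^sg\|_{L^2}$ for integer $s$, and otherwise as the normalized Gagliardo seminorm of order $1/2$ of $\nabla^{s-1/2}g$. It suffices to show
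\begin{equation}\label{eq:goal}
\liminf h^{-p}v(x_k)\ge g(0)^2
\end{equation}
along a further subsequence.

Step 2: cutoff. Let $\chi$ be smooth with $0\le\chi\le1$, $\chi(0)=1$ and support in $B(0,1)$. The functions $g^R=R^{-\nu}g(R\,\cdot)$ have the same seminorm as $g$ and tend to $0$ uniformly as $R\to\infty$. By Rellich's theorem, they tend to $0$ in $H^{\lceil s\rceil-1}(B(0,2))$. The product rule gives
\[
[\chi g^R]_s\le[g^R]_s+C\|g^R\|_{H^{\lceil s\rceil-1}(B(0,2))}.
\]
Thus $\varphi_R=\chi(\cdot/R)\,g\in H^s$ satisfies $\varphi_R(0)=g(0)$ and $[\varphi_R]_s\le[g]_s+o(1)$. We also note that $\|h^\nu\varphi((\cdot-x_k)/h)\|\to[\varphi]_s$ for each fixed $\varphi\in H^s$.

Step 3: $\alpha\ge ch^{p+1}$. Let $\omega_k$ be the image of $h^p\omega/\alpha$ under $x\mapsto(x-x_k)/h$. By~\eqref{eq:max}, these measures are locally bounded, so a subsequence converges vaguely to some $\omega_\infty$. The rescaled measure of the shadow locally dominates a copy of $\omega_k$ displaced by at most $2h^{0.1}$. Hence $[g]_s^2+\int g^2d\omega_\infty\le1$. Also, $\int\varphi_R^2d\omega_k\to\int\varphi_R^2d\omega_\infty\le\int g^2d\omega_\infty$. Using the rescaled $\varphi_R$ in~\eqref{eq:v} and letting $R\to\infty$ proves~\eqref{eq:goal}.

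Step 4: $\alpha=0$. Along a subsequence, the rescaled traces $Z_k=(\Sigma-x_k)/h$ converge in the sense of Kuratowski to a closed set $Z$. Each point of $Z$ is a limit of points of the rescaled shadows, at which the $g_k$ are flat. So $g$ and $\varphi_R$ are flat on $Z$.

By~\eqref{eq:max}, the length of $Z_k$ in any fixed ball is bounded. The $Z_k$ are connected and their diameters tend to infinity. So, for $t\le1$, a $t$-separated subset of $Z_k$ in a fixed ball has $O(1/t)$ points. This passes to $Z$, which therefore has locally finite length.

We use two facts on Bessel capacities. For $0<2\beta<n$, a set of finite $(n-2\beta)$-dimensional Hausdorff measure has $(\beta,2)$-capacity zero~\cite[Thm.~5.1.9]{adams}. By Netrusov's spectral synthesis theorem~\cite[Thm.~10.1.1]{adams}, $\varphi\in H^s$ is an $H^s$-limit of functions with compact support outside $Z$ if, for each $j<s$, its derivatives of order $j$ vanish on $Z$ up to a set of $(s-j,2)$-capacity zero.

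For $\varphi_R$ and $j<\nu$, this condition is flatness. For $j\ge\nu+1/2$, we have $n-2(s-j)\ge1$, so $Z$ itself has capacity zero. Hence $\varphi_R$ is approximated in $H^s$, and thus at $0$, by functions with compact support outside $Z$. Each of them vanishes on $Z_k$ for large $k$. Using their rescalings in~\eqref{eq:v} proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}(Prop.~\ref{p:steer})
Fix $x\in\overline\Omega$ and $y\in D$. Since $f_1(y)\ne0$, some constant control $u$ has nonzero velocity at $y$. Let $y'\in\Omega$ lie shortly before $y$ on its orbit. Steer $x$ to $x_0$, apply the control of full rank from Assumption~\ref{as:1}, steer to $y'$, and apply $u$. Flows are local diffeomorphisms, so the state before the last piece is still a submersion in the durations. The implicit function theorem gives (a) for all nearby pairs $(x,y)$.

With probability bounded below, a random round has the same number of pieces, nearby values and a long enough last piece. On this event, the law of the state before the last piece dominates a multiple of Lebesgue measure near $y'$, uniformly for nearby $x$. The starting points near $y'$ whose orbit meets a given ball of radius $d$ near $y$ have volume at least $cd^{n-1}$. Compactness of $\overline\Omega\times D$ now gives (a) and (b).

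For (c), cover $D$ by finitely many flow boxes of constant controls, compactly contained in $\Omega$. Then $O((t/d)^{n-1})$ orbit pieces of bounded duration pass within $d$ of every point of $E$. Join them by (a).
\end{proof}

\begin{proof}(Prop.~\ref{p:tube})
Along a subsequence, the normalized occupation measures of $(x,\dot x)$ converge weakly to a probability measure $\mu$. It is closed because $\int_0^T\nabla\varphi\cdot\dot x\,dt=O(1)$.

Cut the trajectory into $O(T^{3/2})$ arcs of duration at most $T^{-1/2}$. The $t/T$-neighborhood of an arc of length $l$ has area at most $2lt/T+\pi t^2/T^2$. So for continuous $\varphi\ge0$,
\[
\limsup_k\int_{\{T_k\dist(\cdot,\Sigma_k)\le t\}}\varphi\,dx\le2t\int\varphi(x)|z|\,d\mu.
\]
Every weak-$*$ limit in $L^\infty$ of the indicators of these sets is therefore at most $\min(1,2t\rho_\mu)$ a.e. Taking complements proves the claim.
\end{proof}

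\begin{proof}(Thm.~\ref{thm:lanes})
We write the mean current of $\mu$ as a rotated gradient, modify the stream function locally, and follow its level curves. Standard facts on $BV$ functions are taken from~\cite{afp}.

For $x\in\overline\Omega$, let $N(x,z)=\inf\{t\ge0:z\in tF(x)\}$, and let $N(x,z)=\infty$ for other $x$ and $z\ne0$. This function is convex and positively homogeneous in $z$, and $N\ge c|z|$. A rectifiable curve with finite $\int N(\zeta,\zeta')$ can be reparametrized as a trajectory whose duration is this integral. At a regular point, the cone $\mathcal C(x)=\{z:N(x,z)<\infty\}$ is either $\R^2$ or a sector with angle in $(0,\pi)$. If $x\in\Omega$ is regular and $z\in\inte\mathcal C(x)$, then $N$ is finite and upper semicontinuous near $(x,z)$.

Step 1: slack. Take a small disc of regular points in $\Omega$ with a direction $e$ that is interior to all their cones. Traverse $k$ equally spaced chords in direction $e$, joined by Proposition~\ref{p:steer}(a). Divide the occupation measure by $k$ and pass to a weak limit. The limit is closed, and a part of it carries a constant current in direction $e$ on the disc. Add to $\mu$ countably many such measures, of arbitrarily small total mass, whose discs cover the regular points in $\Omega$.

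Let $\vartheta$, $j$ and $\rho$ be the densities of the absolutely continuous parts of the $x$-marginals of $\mu$, $z\mu$ and $|z|\mu$ for the new $\mu$. The flux has only increased. For a.e.\ $x\in\X$, we now have $\rho(x)>0$ and $j(x)\in\inte\mathcal C(x)$.

The $x$-marginal of $z\mu$ is divergence free. So it equals $\nabla^\perp\psi$ for some compactly supported $\psi\in BV(\R^2)$. Let
\[
\mathcal E(\psi;A)=\int_AN\Big(x,\frac{d\nabla^\perp\psi}{d|\nabla\psi|}\Big)\,d|\nabla\psi|.
\]
Since $F(x)$ is convex, $\mathcal E(\psi;A)\le\mu(A)$, where $\mu(A)$ abbreviates $\mu(A\times\R^2)$.

Step 2: making $\psi$ affine. Almost every $x_*\in\inte\X$ has the properties just listed and is a regular point, a Lebesgue point of $\rho$ and of the marginal of $\mu$, and a point of $L^1$-differentiability of $\psi$. Fix such a point, and let $\psi_*$ be the affine tangent function. Let $Q$ be the square of side $t$ centered at $x_*$, $Q'$ the concentric open square of side $(1-\kappa)t$, and $A=Q\setminus Q'$. The mean of $|\psi-\psi_*|$ over $Q$ is $o(t)$. We claim that there is $\psi'$ with $\psi'=\psi_*$ on $Q'$, $\psi'=\psi$ near $\partial Q$, and
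\begin{equation}\label{eq:frame}
\mathcal E(\psi';A)\le(C\kappa+o(1))|Q|\quad\text{as }t\to0,
\end{equation}
where $C$ depends on $x_*$ and $\kappa$ is small.

If $\mathcal C(x_*)=\R^2$, then $N\le C|z|$ near $x_*$. Take $\psi'=\psi_*+\chi(\psi-\psi_*)$, where $\chi=0$ on $Q'$, $\chi=1$ near $\partial Q$ and $|\nabla\chi|\le C/(\kappa t)$. This gives~\eqref{eq:frame}.

Otherwise, all velocities near $x_*$ lie in one sector of angle less than $\pi$. Then $\psi$ is nondecreasing in all directions of an open cone. Its value at a.e.\ point of $Q$ thus lies between its means over two discs of radius $c\eta t$ at distance $\eta t$, for any fixed $\eta>0$. This shows $\|\psi-\psi_*\|_{L^\infty(Q)}=o(t)$. With $b=\kappa\dist(\cdot,Q')$, take
\[
\psi'=\max\big(\min(\psi,\psi_*+b),\,\psi_*-b\big).
\]
For small $t$, this equals $\psi$ near $\partial Q$. The oriented boundary of each level set of $\psi'$ consists of parts of those of the three functions involved. By the coarea formula, $\mathcal E(\psi';A)$ is at most the sum of their three energies on $A$. As $j(x_*)\in\inte\mathcal C(x_*)$, the energy densities of $\psi_*\pm b$ are bounded for small $\kappa$ and $t$. This gives~\eqref{eq:frame}.

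Step 3: separating directions. Here $\vartheta,j,\rho$ and $N$ are evaluated at $x_*$. Weight the conditional law of $z$ given $x_*$ by $\vartheta|z|/\rho$. Under this probability measure, $e=z/|z|$ has mean $j/\rho$, and $N(e)$ has mean at most $\vartheta/\rho$. By Carath\'eodory's theorem, finitely many unit vectors $e_l$ with convex weights $\theta_l$ have the same two means. The vectors $z_l=(1-\kappa)\rho e_l+\kappa j$ lie in $\inte\mathcal C(x_*)$ and satisfy
\[
\sum\theta_lz_l=j,\quad\sum\theta_lN(z_l)\le\vartheta,\quad|z_l|\ge(1-2\kappa)\rho.
\]

We now laminate, as in~\cite{muller}. There is a piecewise affine function on $Q'$, equal to $\psi_*$ on $\partial Q'$, whose rotated gradient stays arbitrarily close to the convex hull of the $z_l$ and equals $z_l$ on a fraction of $Q'$ arbitrarily close to $\theta_l$. For two vectors, add to $\psi_*$ the minimum of a fine nonnegative sawtooth and a small multiple of the distance to $\partial Q'$. For more vectors, split off one at a time and repeat in small squares that nearly fill the pieces.

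Insert this function on $Q'$. By~\eqref{eq:frame} and upper semicontinuity of $N$, the energy on $Q$ exceeds $\mu(Q)$ by an arbitrarily small multiple of $|Q|$, if first $\kappa$ and then $t$ are small. Nearly fill the interior of each piece with rotated gradient $z_l$ by small disjoint closed rectangles with one side parallel to $z_l$, and assign to them $\rho_i=|z_l|$. Since $x_*$ is a Lebesgue point, $\rho_i\ge(1-\delta)\rho_\mu$ on all but a small fraction of them.

By Vitali's theorem, finitely many disjoint squares $Q$ of this kind nearly fill $\X$. We obtain the $P_i$, a compact set $G$ as claimed, and a function $\psi$ with $\mathcal E(\psi;\R^2)\le1+\delta/2$ that is affine with slope $\rho_i$ near $P_i$.

Step 4: level curves. By the coarea formula, there is an offset $t_0$ such that the indicators of the sets $\{\psi>t_0+k/T\}$, $k\in\mathbb Z$, have total energy at most $(1+\delta/2)T$. The boundary of a planar set of finite perimeter decomposes into countably many oriented rectifiable Jordan curves, with additive lengths~\cite{acmm}. These curves are periodic trajectories of total duration at most $(1+\delta/2)T$. Near $P_i$, they form straight lanes with spacing $1/(T\rho_i)$, and each lane belongs to a single curve. As the rectangles are small, a lane takes time at most $1$. Keep only the finitely many curves that meet some $P_i$.

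Step 5: joining. Suppose that two adjacent lanes of $P_i$ belong to different closed curves. Just beyond the end of $P_i$, replace two parallel pieces of length $C/T$ by the diagonals of the rectangle they span. For large $C$, the diagonals have directions interior to the cones. This merges the two curves at a cost $O(1/T)$. Do this successively for all adjacent pairs, alternating between two positions. The total cost is $O(1)$, and at most one closed curve per rectangle remains. Starting from $x_0$, traverse these curves in turn, using Proposition~\ref{p:steer}(a) in between. The duration is at most $(1+\delta/2)T+O(1)$.
\end{proof}

\end{document}
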